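# CONSISTENCY AT THE ORIGIN WITHOUT TUNING: THE BIRDS CAUGHT ONCE IN HAMPEL'S PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Hampel's migration problem, the law $F_0$ of the resting times is recovered from the slope at 0 of a convex density. The Least Squares estimator of this slope uses only recaptured birds and is inconsistent. We ask what happens if the birds caught once are kept. Assume Poisson captures at a fixed unknown rate, and let $F_0$ be any law on $(0,\infty)$ other than a point mass. We show that the Maximum Likelihood estimator of the slope, with an estimated rate plugged in, is then consistent without penalty or bandwidth. Locally uniformly in $F_0$, its error is $O_p(r_n)$, where $r_n=\inf_{0<h\le1}\max\{F_0(h),(nh^3)^{-1/2}\}$. No estimator based on the recaptured birds alone has this property.

When $F_0(t)\sim\alpha t^\gamma$ at 0, with $\alpha,\gamma>0$, we find the limiting distribution. Its upper tail is of exact order $x^{-1/4}$, where $1/4$ is the persistence exponent of integrated Brownian motion. A simple correction removes this tail and estimates the capture probability at rate $r_n$ in every moment.

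**Key words and phrases:** Adaptation, Boundary problem, Capture-recapture, Convex density, Hampel's birds problem, Invelope, Persistence exponent.

## 1 Introduction

Migrating birds rest in an area for a random time with distribution function $F_0$. During their stay they are caught and released at the points of a Poisson process of rate $\lambda$. Hampel (1987) noticed that, for small $\lambda$, the time between the captures of a bird caught twice has a convex decreasing density $g$, and that $F_0=1-g'/g'(0)$. Every value of $F_0$ thus depends on a slope at the boundary.

Groeneboom, Jongbloed and Wellner (2001a, 2001b) developed the theory of the Least Squares estimator (LSE) and the Maximum Likelihood estimator (MLE) of a convex density at interior points. Chen and Wellner (2016) treated the LSE when the truth has linear stretches. At the origin, Balabdaoui (2007) proved that the slope of the LSE is not bounded in probability, and Ghosal and Sen (2017) found the same failure in regression.

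Following Kulikov and Lopuhaä (2006), Balabdaoui proposed to read the slope at $n^{-1/5}$ instead. She obtained the rate $n^{-1/5}$ and a limit law when $g''$ is continuous and positive at 0. She also suggested penalizing the estimator, as Woodroofe and Sun (1993) did for monotone densities. These remedies, like the local polynomials of Cheng, Fan and Marron (1997), need a smoothing parameter.

The reduction to a convex density leaves out the birds caught only once. Our question is the following: *does the boundary problem remain when these birds are kept in the likelihood?* There is reason to expect that it does. Single captures estimate the value of the convex function at 0, not its slope, and we will see that they do not improve the minimax rate.

Nevertheless, they remove the inconsistency. Let $\lambda$ be fixed and unknown, and suppose only that $F_0$ is not a point mass. We prove the following.

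- The slope at 0 of the MLE is consistent, and so are the resulting estimators of $F_0$ and of the total number of birds. The slope converges at the rate $r_n$ given by the best bandwidth for the unknown $F_0$, with no logarithmic loss (Theorem 4.1).
- Without the single captures, every estimator loses, somewhere in each neighborhood of $F_0$, a factor $\sqrt{\log\log n}$ in probability and a factor $\log n$ in mean square (Theorem 4.2).
- If $F_0(t)\sim\alpha t^\gamma$ at 0, the limit law is given by an invelope with new boundary conditions (Theorem 4.3). This law has finite absolute moments only of order less than $1/4$ (Theorem 4.4).
- A corrected estimator of the capture probability attains the rate $r_n$ in all moments (Theorem 4.1).

The same sampling scheme describes the observed ranges of fossil taxa, for which Foote (1997) studied models with a constant extinction rate. If only the numbers of captures are recorded, it becomes the species problem of Mao and Lindsay (2007), who showed that only one-sided inference can be uniformly valid there. Our results do not conflict with theirs, since $r_n$ is not uniformly small on any neighborhood. We know of no earlier asymptotic theory for the nonparametric MLE that uses both the single captures and the observed spans.

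Section 2 describes the model and characterizes the MLE. Section 3 presents the local estimates on which everything rests. The main results are in Section 4, some open questions in Section 5, and the main proofs in Section 6.

Throughout, derivatives of convex functions are right derivatives, $x_-=\max(-x,0)$, and $C,c$ are positive constants that may change from line to line.

## 2 The Maximum Likelihood estimator with single captures

Suppose that $N$ birds have independent resting times with law $F_0$ on $(0,\infty)$. Each is caught at least once with probability $p_0=\int(1-e^{-\lambda t})\,dF_0(t)$. For a caught bird, let $K$ be the number of captures and $S$ the time between the first and the last one, so that $S=0$ if $K=1$. We condition on the number $n$ of caught birds and observe i.i.d. pairs $(K_i,S_i)$. Put

$$g_0(s)=\frac1{p_0}\int(t-s)_+e^{-\lambda t}\,dF_0(t),\qquad s\ge0 .$$

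The range of $k\ge2$ uniform points in $[0,t]$ has density $k(k-1)s^{k-2}(t-s)_+t^{-k}$. Therefore

$$P(K=1)=\lambda g_0(0),\qquad P(K=k,\,S\in ds)=\frac{\lambda^ks^{k-2}}{(k-2)!}\,g_0(s)\,ds\quad(k\ge2).$$

Given $K=2$, the density of $S$ is proportional to $g_0$, which gives Hampel's model as $\lambda\to0$. Summing over $k$, we see that the law $G_0$ of $S$ has density $g_0$ with respect to

$$\nu_\lambda=\lambda\delta_0+\lambda^2e^{\lambda s}\,ds .$$

The problem is thus still to estimate a convex density, but the dominating measure has an atom at the origin. The slope

$$\theta_0=-g_0'(0)=(1-p_0)/p_0$$

is the odds that a bird is never caught. One checks by differentiation that

$$1-F_0(t)=\frac{1-G_0(t)+e^{\lambda t}\{\lambda g_0(t)-g_0'(t)\}}{1+\theta_0}.\tag{2.1}$$

Given $S=s>0$, the variable $K-2$ is Poisson with mean $\lambda s$. We estimate $\lambda$ by the conditional MLE $\hat\lambda_n=\sum(K_i-2)_+/\sum S_i$, and set $\hat\lambda_n=1$ if the numerator vanishes. Write $\nu_n=\nu_{\hat\lambda_n}$ and $\rho_n(s)=\hat\lambda_n^2e^{\hat\lambda_ns}$, and let $\mathbb G_n$ be the empirical distribution function of the $S_i$.

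The MLE $\hat g_n$ maximizes

$$\int\log g\,d\mathbb G_n-\int g\,d\nu_n$$

over the convex nonincreasing functions $g:[0,\infty)\to[0,\infty)$. Such a function may jump at 0. By scaling, a maximizer is a $\nu_n$-density. The densities in this class are the mixtures of

$$k_0=1_{\{0\}}/\hat\lambda_n\qquad\text{and}\qquad k_t=(t-\cdot)_+/(e^{\hat\lambda_nt}-1),\quad t>0.$$

The vector $(k_t(S_i))_{i\le n}$ is continuous in $t\ge 0$ and vanishes at infinity. Hence some finite mixture is a maximizer (Lindsay, 1983), and we let $\hat g_n$ be any such mixture. Its *knots* are the points $t>0$ where its slope changes.

Define $\hat\theta_n=-\hat g_n'(0)$, which is infinite if $\hat g_n$ jumps at 0. Define also

$$\hat p_n=\frac1{1+\hat\theta_n},\qquad \hat N=\frac n{\hat p_n},\qquad \hat G_n(t)=\int_{[0,t]}\hat g_n\,d\nu_n,$$

and obtain $\hat F_n$ by plugging these estimators into (2.1). A central role is played by

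$$\mu_n=\hat G_n(0)-\mathbb G_n(0),$$

the fitted minus the observed proportion of single captures.

**Lemma 2.1** *We have $\mu_n\ge0$, and $\hat g_n$ is continuous at 0 if $\mu_n>0$. Whenever $\hat g_n(t)>0$,*

$$\int_0^t\frac{\hat G_n(s)-\mathbb G_n(s)}{\hat g_n(s)^2}\,ds\ge0 .$$

*If in addition $t$ is a knot, then equality holds and $\hat G_n(t)=\mathbb G_n(t)$.*

**Proof.** Let $d\pi=d\nu_n-d\mathbb G_n/\hat g_n$ and $\Psi(t)=\int(t-s)_+\,d\pi(s)$. Differentiating the criterion in the direction $k_t$ gives $\Psi\ge0$, with equality at the knots. The direction $k_0$ gives $\pi\{0\}\ge0$, with equality if $\hat g_n$ jumps at 0. This proves the first assertion, because $\mu_n=\hat g_n(0)\pi\{0\}$.

On $(0,\infty)$ the function $\Psi'(t)=\pi[0,t]$ has only downward jumps. It therefore vanishes at every knot, since a knot minimizes $\Psi$. The function $\hat g_n\Psi'-\hat g_n'\Psi$ tends to $\mu_n$ at $0+$, and its differential is $\hat g_n\,d\pi-\Psi\,d\hat g_n'=\hat g_n\,d\pi$. So it equals $\hat G_n-\mathbb G_n$, and the integral in the lemma is $\Psi(t)/\hat g_n(t)$. □

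Now fix a law $F_*$ on $(0,\infty)$, with associated $p_*$, $g_*$ and $G_*$. The next lemma is deterministic, and its proof is the usual one for mixtures (Jewell, 1982).

**Lemma 2.2** *Along any sequence of data sets with $\hat\lambda_n\to\lambda$ and $\|\mathbb G_n-G_*\|_\infty\to0$, we have $\|\hat g_n-g_*\|_\infty\to0$.*

**Proof.** Since $\hat g_n\le1/\hat\lambda_n$, we may assume that $\hat g_n\to g$ pointwise. By Fatou's lemma, $\int g\,d\nu_\lambda\le1$. For $\phi=(t-\cdot)_+$ and $\epsilon>0$, the inequality $\Psi(t)\ge0$ gives

$$\int\frac{\phi}{\hat g_n+\epsilon}\,d\mathbb G_n\le\int\phi\,d\nu_n .$$

The integrands have uniformly bounded variation. Letting $n\to\infty$ and then $\epsilon\downarrow0$, we get $\int\phi g_*/g\,d\nu_\lambda\le\int\phi\,d\nu_\lambda$. Mixing over $t$ yields $\int g_*^2/g\,d\nu_\lambda\le1$, and hence $\int(g-g_*)^2/g\,d\nu_\lambda\le0$.

Thus $g=g_*$ everywhere, including at the atom 0. The convergence is uniform because the functions are monotone and $g_*$ is continuous and vanishes at infinity. □

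## 3 Local behavior of $\hat g_n$

### 3.1 A local Marshall inequality

Suppose that $F_*$ is not a point mass. We can then choose $0<t_0<t_1$, with $t_0<1$, such that $g_*(t_1)>0$ and $g_*$ is not affine on $[t_0,t_1]$. Let

$$\Omega_n=\{|\hat\lambda_n-\lambda|+\|\mathbb G_n-G_*\|_\infty\le\eta\}.$$

By Lemma 2.2, we can fix $\eta<\min(\lambda,G_*(0))/2$ so that on $\Omega_n$ the MLE has a knot in $[t_0,t_1]$ and is at least $g_*(t_1)/2$ on $[0,t_1]$. We also take $\eta$ so small that $\|\mathbb G_n-G_*\|_\infty\le\eta$ implies $\sum S_i\ge cn$. Put

$$\mathcal U=\{F_0:\ \|G_0-G_*\|_\infty<\eta/4,\ p_0>p_*/2\}.$$

By Scheffé's lemma, $\mathcal U$ is a neighborhood of $F_*$ for weak convergence. Constants in the propositions below depend on $F_*$ and $\lambda$, but not on $n$ or on $F_0\in\mathcal U$.

Set $u=\hat g_n-g_0$ and

$$U(t)=\int_0^tu\rho_n,\qquad X_n(t)=\mathbb G_n(t)-\mathbb G_n(0)-\int_0^tg_0\rho_n,\qquad \xi_n=\mathbb G_n(0)-\hat\lambda_ng_0(0).$$

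Then

$$\hat G_n-\mathbb G_n=\mu_n+U-X_n,\qquad \hat\lambda_nu(0)=\mu_n+\xi_n.\tag{3.1}$$

Dümbgen, Rufibach and Wellner (2007) bounded the global error of the integrated LSE by that of the empirical distribution function, and gave a one-sided bound for the MLE. Like them, we argue between consecutive knots. The version we need is local and weighted, and we state it so that it also applies to the limiting process.

**Lemma 3.1** *Let $\rho,w:[0,T]\to[1/\kappa,\kappa]$ be measurable, let $X$ be bounded and measurable with $X(0)=0$, and let $\mu\ge0$. Let $\hat f$ and $f$ be convex on $[0,T]$, with $f$ continuous. Put*

$$u=\hat f-f,\qquad U(t)=\int_0^tu\rho,\qquad e=\mu+U-X,\qquad D(t)=\int_0^twe .$$

*Assume that:*

*(a) $D\ge0$;*

*(b) $e=D=0$ on a compact set $\mathcal Z\subset(0,T]$ containing $T$, and $\hat f$ is affine on each component of $(0,T)\setminus\mathcal Z$;*

*(c) $\hat f$ is continuous at 0 if $\mu>0$.*

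*Define*

$$A(t)=\sup_{0<s\le T}|X(s)|\min(1,t/s),\qquad B(t)=A(t)+t\,u(0)_- .$$

*Then $\mu\le CB(\min\mathcal Z)$ and $|U(t)|\le CB(t)$ for all $t\in[0,T]$, where $C$ depends only on $\kappa$.*

Let $v(t)=\hat g_n(t)-g_0(0)-tg_0'(0)$. This function is convex, and $v'(0)=\theta_0-\hat\theta_n$.

**Proposition 3.1** *Let $F_0\in\mathcal U$ and $1/n\le h\le t_0$. There is a random variable $M$, with*

$$\|M1_{\Omega_n}\|_q\le C_q\{1+\sqrt{nh^3}\,F_0(h)\}\quad\text{for all }q\ge1,$$

*such that on $\Omega_n$*

$$|u(t)|+|v(t)|\le\frac M{\sqrt{nh}}\quad(0\le t\le h/2),\qquad -\frac{M}{t\sqrt{nh}}\le v'(t)\le\frac M{\sqrt{nh^3}}\quad(0<t\le h/4).\tag{3.2}$$

### 3.2 The position of the first knot

The natural scale and the corresponding rate are

$$h_n(F)=\sup\{h\in(0,1]:nh^3F(h)^2\le1\},$$

$$r_n(F)=\{nh_n(F)^3\}^{-1/2}=\inf_{0<h\le1}\max\{F(h),(nh^3)^{-1/2}\}.$$

We always have $h_n(F)\ge n^{-1/3}$, $r_n(F)\ge n^{-1/2}$ and $r_n(F)\to0$. If $F(t)=O(t^\gamma)$ at 0, then $r_n(F)=O(n^{-\gamma/(2\gamma+3)})$. If $F$ vanishes near 0, then $r_n(F)=O(n^{-1/2})$.

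The lower bound on $v'(t)$ in (3.2) is useless as $t\downarrow0$, so we must keep the knots away from the origin. The idea is as follows. By (3.1), a knot at $\tau$ forces $\mu_n=X_n(\tau)-U(\tau)$, which is small when $\tau$ is small. On the other hand, the inequality in Lemma 2.1 forces $\mu_n$ to exceed the weighted averages of $X_n-U$. The single captures keep $U$ under control, so these averages are essentially those of the noise, and some of them are positive.

**Proposition 3.2** *Let the true law $F_0=F_{0,n}\in\mathcal U$ vary with $n$, and let $\delta_n\to0$. With probability tending to one, $\hat g_n$ is affine on the closed interval $[0,\delta_nh_n(F_0)]$.*

An early knot requires the integrated noise to stay almost nonpositive over a long range of scales. This is a persistence event, and it is the source of the exponent $1/4$ below.

## 4 Rates of convergence and limiting distribution

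Besides the MLE, we consider the corrected estimators

$$\check\theta_n=\sup_{t>0}\big\{-\hat g_n'(t)-(n\hat\lambda_n^3t^3)^{-1/2}\big\}\in[0,\infty),\qquad \check p_n=\frac1{1+\check\theta_n}.$$

As in Balabdaoui (2007), the slope is read away from 0, but now the data choose the point. The subtracted term has the order of a standard deviation. It contains no logarithm, and any positive multiple of it would do.

**Theorem 4.1** *Fix $\lambda>0$, and let $F_*$ be a law on $(0,\infty)$ that is not a point mass. There is a weak neighborhood $\mathcal U$ of $F_*$ such that:*

1. $\displaystyle\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{F_0\in\mathcal U}P\big(|\hat\theta_n-\theta_0|>x\,r_n(F_0)\big)=0$;
2. $\displaystyle\sup_{n\ge1}\sup_{F_0\in\mathcal U}\ r_n(F_0)^{-q}\,E|\check p_n-p_0|^q<\infty$ *for every $q\ge1$.*

**Corollary 4.1** *If $F_0$ is not a point mass, then $\hat F_n(t)\to_pF_0(t)$ at every continuity point $t$ of $F_0$. Moreover, $\hat N/N=1+O_p(r_N(F_0))$ as $N\to\infty$.*

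**Proof.** By Lemma 2.2 and convexity, $\hat g_n'(t)\to_pg_0'(t)$ wherever $g_0$ is differentiable. The first claim follows from (2.1) and Theorem 4.1. For the second, note that $n/N=p_0+O_p(N^{-1/2})$ and $r_n\le\sqrt{N/n}\,r_N$. □

Since $|\hat p_n-p_0|\le|\hat\theta_n-\theta_0|$, part 1 of the theorem also holds for $\hat p_n$. The next result shows that neither part can be achieved without the single captures, and that the rate cannot be improved with them.

**Theorem 4.2** *Let $\lambda$ be known, and let $\mathcal U$ be any nonempty weakly open set of laws on $(0,\infty)$. There is $c>0$ with the following properties.*

1. *If $\tilde p_n$ is any estimator based on $n$ independent copies of $(K,S)$ conditioned on $K\ge2$, then*

$$\liminf_{n\to\infty}\sup_{F_0\in\mathcal U}P\Big(|\tilde p_n-p_0|>c\sqrt{\log\log n}\ r_n(F_0)\Big)\ge\frac12,\qquad \liminf_{n\to\infty}\sup_{F_0\in\mathcal U}\frac{E(\tilde p_n-p_0)^2}{r_n(F_0)^2\log n}\ge c .$$

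2. *If $\tilde p_n$ is any estimator based on the full data, $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$, then*

$$\liminf_{n\to\infty}\ \sup_{F_0\in\mathcal U:\ r_n(F_0)\le\epsilon_n}P(|\tilde p_n-p_0|>c\,\epsilon_n)\ge c .$$

We turn to the limit law. Let $W$ be a standard Brownian motion, fix $\gamma>0$, and put

$$I(t)=\int_0^tW(s)\,ds,\qquad Y(t)=I(t)+t^{\gamma+3},\qquad t\ge0 .$$

We call $H\in C^2[0,\infty)$ an *anchored invelope* of $Y$ if

(i) $H''$ is convex and $H(0)=H''(0)=0$;

(ii) $H\ge Y$;

(iii) $\int_{(0,\infty)}(H-Y)\,dH'''=0$;

(iv) $H'(t)-Y'(t)=O(t^{11/20})$ as $t\to\infty$.

For $\gamma=1$, the process $Y$ is the process $Y_+$ of Balabdaoui (2007). Her invelope has its first derivative pinned at 0. Here the second derivative is pinned instead.

**Theorem 4.3** *Almost surely, the anchored invelope exists and is unique, $H'(0)>0$, and $\zeta=-H'''(0)$ is finite. Suppose that $F_0(t)\sim\alpha t^\gamma$ as $t\downarrow0$, with $\alpha>0$, and let*

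$$a_n=\left(\frac{(\gamma+1)(\gamma+2)(\gamma+3)\,p_0\sqrt{g_0(0)}}{\alpha\lambda\sqrt n}\right)^{2/(2\gamma+3)}.$$

*Then*

$$\left(\lambda\sqrt{\frac{na_n^3}{g_0(0)}}\,(\hat\theta_n-\theta_0),\ \ \frac1\lambda\sqrt{\frac n{a_ng_0(0)}}\ \mu_n\right)\to_d\big(\zeta,\ H'(0)\big).$$

**Theorem 4.4** *For every $\gamma>0$ there are $c,C>0$ such that, for all large $x$,*

$$c\,x^{-1/4}\le P(\zeta>x)\le C\,x^{-1/4},\qquad P(\zeta<-x)\le Ce^{-cx^2}.$$

In the setting of Theorem 4.3, Fatou's lemma gives $r_n(F_0)^{-q}E|\hat p_n-p_0|^q\to\infty$ for every $q\ge1/4$. So part 2 of Theorem 4.1 is false for the uncorrected MLE.

**Corollary 4.2** *Under the assumption of Theorem 4.3,*

$$n^2\mu_n^3\,(\hat\theta_n-\theta_0)/\mathbb G_n(0)^2\to_dH'(0)^3\zeta ,$$

*and the law of the limit depends only on $\gamma$.*

**Proof.** Multiply the first coordinate in Theorem 4.3 by the cube of the second, and use $\mathbb G_n(0)\to_p\lambda g_0(0)$. □

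The idea of normalizing a convex estimator by a feature of the fit is due to Deng, Han and Sen (2023), who use the length of a linear piece at an interior point.

## 5 Conclusions and some open questions

The single captures act as a penalty that tunes itself. The conditions in the proof of Lemma 2.1 say that, on $(0,\infty)$, the MLE maximizes

$$\int_{(0,\infty)}\log g\,d\mathbb G_n-\int_0^\infty g\rho_n-\frac{\mu_n}{\hat g_n(0)}\,g(0+).$$

This is a likelihood of the recaptured birds with a penalty of the type used by Woodroofe and Sun (1993). When $F_0(t)\sim\alpha t$, Theorem 4.3 shows that its coefficient is of exact order $n^{-3/5}$ in probability. The penalty is occasionally much too small, and the MLE then greatly overestimates the number of birds. The corrected estimator guards against this.

Three questions remain open. Our proofs exclude a point mass $F_0$, because the weight $\hat g_n^{-2}$ may then be unbounded before the first knot; we expect the results to hold there too. Theorem 4.4 suggests that $P(\hat\theta_n=\infty)$ is of order $(na_n)^{-1/4}$, which we have not proved. Finally, we have kept $\lambda$ fixed, and it would be useful to know how fast it may tend to 0 with $n$.

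## 6 Proofs

### 6.1 Proofs of the local estimates

We use two elementary facts.

**(F1)** A concave function on an interval is at most an absolute constant times the mean of its absolute value.

**(F2)** If $\phi$ is convex on $[0,h]$, $1/\kappa\le\rho\le\kappa$, and $|\int_0^t\phi\rho|\le hm$ for all $t\le h$, then $-Cm\le\phi\le\max(\phi(0),Cm)$ on $[0,h/2]$.

For both, each eighth of the interval contains a point where the absolute value of the function is suitably bounded. One then compares the function with chords through these points.

**Proof of Lemma 3.1.** Note that $B(t)$ is nondecreasing and $B(t)/t$ is nonincreasing. Put $V=\mu+U$, so that $V=X$ on $\mathcal Z$.

Let $(a,b)$ be a component of $(0,T)\setminus\mathcal Z$. On it $u$ is concave. So there are $a\le s_1\le s_2\le b$ such that $u$ is nonpositive and nondecreasing on $(a,s_1)$, nonnegative on $(s_1,s_2)$, and nonpositive and nonincreasing on $(s_2,b)$.

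*Step 1.* Let $a<t\le s_1$ and $m=\int_a^t|u|\rho$. We show that $m\le CB(t)$. If $a=0$ and $\mu>0$, then $|u|\le u(0)_-$ on $(0,t)$ by (c), and we are done.

Otherwise $V(a)=X(a)$ and $D(a)=0$. The function $V(a)-V(s)$ is nonnegative on $[a,t]$. It is at least $m/(2\kappa^2)$ on the second half of $[a,t]$, because $|u|$ is nonincreasing. Since

$$0\le D(t)\le\int_a^tw(s)\{2A(t)-(V(a)-V(s))\}\,ds,$$

we get $m\le8\kappa^4A(t)$.

*Step 2.* Let $m=\int_{s_2}^b|u|\rho$. The function $V(s)-V(b)$ is nonnegative on $[s_2,b]$ and at least $m/(2\kappa^2)$ on its first half. Since

$$0\ge D(b)-D(s_2)\ge\int_{s_2}^bw(s)\{V(s)-V(b)-2A(b)\}\,ds,$$

we get $m\le8\kappa^4A(b)$.

*Step 3.* As $V(b)=X(b)$, the first two steps give $V(a)+\int_{s_1}^{s_2}u\rho\le CB(b)$. For the first component, $V(a)=\mu$, and this proves $\mu\le CB(\min\mathcal Z)$. For every component, $V(a)\ge-A(a)$, and hence

$$\int_a^b|u|\le CB(b).\tag{6.1}$$

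*Step 4.* We claim that $\int_a^t|u|\le CB(t)$ for all $t\in(a,b)$. If $b\le2t$, this follows from (6.1). If $b>2t$, then $b-a>b/2$, and (F1) gives $u\le CB(b)/b$ on $(a,b)$. For $s\in(s_2,t]$, monotonicity gives

$$|u(s)|\le\frac1{b-s}\int_s^b|u|\le \frac{CB(b)}b.$$

So the part of $(a,t]$ beyond $s_1$ contributes at most $CtB(b)/b\le CB(t)$. The rest is covered by Step 1.

Finally, $U(0)=0$, and $|U(a)|=|X(a)-\mu|\le CB(a)$ for $a\in\mathcal Z$. Together with Step 4, this proves the lemma. □

**Proof of Proposition 3.1.** Given the $S_i$, the sum $\sum(K_i-2)_+$ is Poisson with mean $\lambda\sum S_i$. Poisson tail bounds and the Dvoretzky–Kiefer–Wolfowitz inequality give

$$P(\Omega_n^c)\le Ce^{-cn},\qquad \big\|(|\hat\lambda_n-\lambda|+|\xi_n|)1_{\Omega_n}\big\|_q\le C_qn^{-1/2}.\tag{6.2}$$

On $\Omega_n$ and for $t\le t_1$, the process $X_n(t)$ differs from $(\mathbb G_n-G_0)(0,t]$ by at most $Ct|\hat\lambda_n-\lambda|$. For $1/n\le b\le t_1$ we have

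$$\Big\|\sup_{t\le b}|(\mathbb G_n-G_0)(0,t]|\Big\|_q\le C_qn^{-1/2}\big\|\mathbb G_n(0,b]^{1/2}\big\|_q\le C_q\sqrt{b/n}.$$

This follows from the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) and binomial moment bounds. Put $A_n(t)=\sup_{0<s\le t_1}|X_n(s)|\min(1,t/s)$. Summing over $b=2^jh$ yields

$$\|A_n(h)1_{\Omega_n}\|_q\le C_q\sqrt{h/n},\qquad 1/n\le h\le t_1.\tag{6.3}$$

On $\Omega_n$, Lemma 2.1 and (3.1) allow us to apply Lemma 3.1 with $T$ a knot in $[t_0,t_1]$ and $w=\hat g_n^{-2}$. Since $\mu_n\ge0$, (3.1) also gives $u(0)_-\le C|\xi_n|$. We obtain

$$|U(t)|\le C\{A_n(t)+t|\xi_n|\}\quad(t\le t_0),\qquad |u(0)|\le C\{A_n(t_1)+|\xi_n|\}.\tag{6.4}$$

Let $m=A_n(h)/h+|\xi_n|+hF_0(h)$. By the definition of $g_0$, we have $0\le v(t)-u(t)\le tF_0(t)/p_0$. Also $A_n(t_1)\le t_1A_n(h)/h$. Hence $|v(0)|\le Cm$, and $|\int_0^tv\rho_n|\le Chm$ for $t\le h$. By (F2), $|v|+|u|\le Cm$ on $[0,h/2]$. For $0<t\le h/4$, convexity gives

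$$\frac{v(t)-v(0)}t\le v'(t)\le\frac{v(h/2)-v(h/4)}{h/4}.$$

So (3.2) holds with $M=C\sqrt{nh}\,m$. The moments of $M$ are bounded by (6.2) and (6.3). □

**Proof of Proposition 3.2.** Let $h=t_0h_n(F_0)$. Then $nh^3F_0(h)^2\le1$, so $M=O_p(1)$ in Proposition 3.1. It suffices to treat the interval $[0,\delta_nh]$, and we may assume that $\delta_n\ge n^{-1/3}$.

We work at the intermediate scale $b=\sqrt{\delta_n}\,h$, which satisfies $b\to0$ and $nb\to\infty$. Let $\sigma^2=\lambda^2g_0(0)$, which is bounded away from 0 and $\infty$ on $\mathcal U$. The functions $g_0$ are uniformly Lipschitz, so the density of $G_0$ on $(0,b]$ is $\sigma^2(1+o(1))$. The functional central limit theorem for the local empirical process and (6.2) give

$$W_n(t)=\sigma^{-1}\sqrt{n/b}\;X_n(bt)\to_dW(t)\quad\text{uniformly on }[0,1].$$

By (3.2), we have $\sqrt{n/b}\,\sup_{[0,b]}|U|\le CM\delta_n^{1/4}=o_p(1)$, and $\hat g_n/g_0(0)\to_p1$ uniformly on $[0,b]$.

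Put $\tilde\mu_n=\sigma^{-1}\sqrt{n/b}\,\mu_n$. The inequality in Lemma 2.1 now gives

$$\tilde\mu_n\ge\sup_{0<t\le1}\frac1t\int_0^tW_n(s)\,ds-o_p(1).$$

The right side converges in distribution to $\sup_{0<t\le1}I(t)/t$. This variable is almost surely positive, because scaling and Blumenthal's zero-one law give

$$\limsup_{t\downarrow0}t^{-3/2}I(t)=\infty\quad\text{a.s.}\tag{6.5}$$

Suppose that $\hat g_n$ is not affine on $[0,\delta_nh]$. Either it jumps at 0, and then $\mu_n=0$. Or it has a knot $\tau<\delta_nh$, and then $\mu_n=X_n(\tau)-U(\tau)$. In both cases

$$\tilde\mu_n\le\sup_{t\le\sqrt{\delta_n}}|W_n(t)|+o_p(1)=o_p(1).$$

By the lower bound on $\tilde\mu_n$, the probability of this event tends to 0. □

### 6.2 Proof of Theorem 4.1

Take $\mathcal U$ as in Section 3 and $h=t_0h_n(F_0)$, and write $r=(nh^3)^{-1/2}=t_0^{-3/2}r_n(F_0)$. For this $h$, all moments of $M1_{\Omega_n}$ are bounded uniformly in $F_0\in\mathcal U$ and in $n\ge t_0^{-3/2}$. Smaller values of $n$ affect only the constant in part 2.

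For part 1, it suffices to show that $P(|\hat\theta_n-\theta_0|>x_nr)\to0$ along all sequences $F_{0,n}\in\mathcal U$ and $x_n\to\infty$. Put $\delta_n=x_n^{-1/2}$. By Proposition 3.2 and (3.2), with probability tending to one,

$$|\hat\theta_n-\theta_0|=|v'(\delta_nh/2)|\le2Mr/\delta_n=o_p(x_nr).$$

For part 2, write

$$\check\theta_n-\theta_0=\sup_{t>0}\{-v'(t)-(n\hat\lambda_n^3t^3)^{-1/2}\}$$

and work on $\Omega_n$. The choice $t=h/4$ shows that the supremum is at least $-C(M+1)r$. For $t\ge h/4$, the expression in braces is at most $-v'(h/4)\le4Mr$. For $t=sh$ with $s<1/4$, it is at most

$$r\,(M/s-c\,s^{-3/2})\le CM^3r .$$

Hence $|\check p_n-p_0|\le|\check\theta_n-\theta_0|\le C(1+M^3)r$ on $\Omega_n$. Outside $\Omega_n$ we use $|\check p_n-p_0|\le1$, together with (6.2) and $r\ge n^{-1/2}$. □

### 6.3 Proof of Theorem 4.2

The methods here are classical. The two-point bound for adaptation goes back to Lepski (1990) and Brown and Low (1996), and mixtures over scales are used by Spokoiny (1996) and Armstrong (2015).

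Choose $F_0\in\mathcal U$ that vanishes near 0, so that $r_n(F_0)\le Cn^{-1/2}$. For small $b,\epsilon>0$, let $F_{b,\epsilon}$ be the law proportional to $F_0+\epsilon p_0e^{\lambda b}\delta_b$. It belongs to $\mathcal U$, and $r_n(F_{b,\epsilon})\le(nb^3)^{-1/2}$. Its convex density is

$$g_{b,\epsilon}=\frac{g_0+\epsilon(b-\cdot)_+}{1+\epsilon(e^{\lambda b}-1)},$$

so its capture probability is $p_0-\epsilon p_0^2(1+o(1))$ as $b,\epsilon\to0$. The law of $K$ given $S$ does not depend on the resting time distribution, so we may ignore $K$.

*Part 1.* Given $K\ge2$, let $q_0$ be the Lebesgue density of $S$ under $F_0$. Under $F_{b,\epsilon}$ the density is $(q_0+\epsilon\phi_b)/(1+\epsilon\int\phi_b)$, where $0\le\phi_b\le C(b-\cdot)_+$. Let $L$ and $L'$ be the likelihood ratios of the sample for $(b,\epsilon)$ and $(b',\epsilon')$, with $b'\le b$. As $q_0$ is bounded below near 0,

$$E_0LL'\le\Big(1+\epsilon\epsilon'\int\phi_b\phi_{b'}/q_0\Big)^n\le\exp(C_1n\epsilon\epsilon'bb'^2).\tag{6.6}$$

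Put $\beta=1/(2C_1)$.

For the mean square bound, take $b=n^{-1/5}$ and $n\epsilon^2b^3=\beta\log n$, so that $E_0L^2\le n^{1/2}$. If $E_0(\tilde p_n-p_0)^2>r_n(F_0)^2\log n$, there is nothing to prove. Otherwise the event $\mathcal A=\{|\tilde p_n-p_0|>n^{-1/5}\}$ has probability $O(n^{-3/5}\log n)$ under $F_0$. By the Cauchy–Schwarz inequality, its probability under $F_{b,\epsilon}$ tends to 0. Outside $\mathcal A$, the error under $F_{b,\epsilon}$ is at least $c\epsilon\ge c\sqrt{\beta\log n}\;r_n(F_{b,\epsilon})$.

For the bound in probability, let $J=\lfloor(\log n)/100\rfloor$. For $1\le j\le J$, take $b_j=4^{-j}n^{-1/5}$ and $n\epsilon_j^2b_j^3=\beta\log J$. For large $n$, all the $\epsilon_j$ lie between $n^{-1/5}$ and $n^{-1/9}$. By (6.6),

$$E_0L_jL_k\le J^{\,2^{-|j-k|-1}}.$$

Separating the pairs with $|j-k|\le J^{1/4}$ from the others, we find that $E_0(J^{-1}\sum_jL_j-1)^2\to0$. Hence, for $\mathcal A=\{|\tilde p_n-p_0|>n^{-1/3}\}$,

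$$P_0(\mathcal A)+\max_jP_j(\mathcal A^c)\ge1-o(1).$$

On $\mathcal A$ the error under $F_0$ exceeds $n^{-1/3}$. On $\mathcal A^c$ the error under the $j$th alternative is at least $c\epsilon_j$. Each of these exceeds a constant times $\sqrt{\log\log n}$ times the corresponding rate.

*Part 2.* Take $\epsilon=\epsilon_n$ and $b=(n\epsilon^2)^{-1/3}\to0$. Both $F_{b,\epsilon}$ and $F_{2b,\epsilon/2}$ have $r_n\le\epsilon$, and their capture probabilities differ by at least $c\epsilon$.

Before normalization, their densities agree at the atom 0 and on $[2b,\infty)$, and differ by at most $\epsilon b$ in between. Their squared Hellinger distance is therefore at most $C\epsilon^2b^3=C/n$. Le Cam's two-point inequality gives the claim. □

### 6.4 Proof of Theorem 4.3

**Behavior at 0.** Let $H$ be an anchored invelope. By (i), $H(t)=H'(0)t+o(t^2)$. So (ii) and (6.5) force $H'(0)>0$. Then $H>Y$ on some interval $(0,\epsilon)$. By (iii), $H''$ is linear there, and $\zeta$ is finite.

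By (iv), $H''$ is not affine on any half-line. Thus the support of $dH'''$, whose points we call knots, is unbounded. At every knot, $H=Y$ and $H'=Y'$.

**Uniqueness.** Let $\Delta=H_1-H_2$ be the difference of two anchored invelopes for the same path. By (ii) and (iii),

$$\Delta\,d\Delta'''=-(H_1-Y)\,dH_2'''-(H_2-Y)\,dH_1'''\le0 .$$

Consider $J=\Delta'^2-\Delta\Delta''$. We have $J(0)\ge0$ and $J'=\Delta'\Delta''-\Delta\Delta'''$. Hence $J'(0)=0$ and $dJ'\ge\Delta''^2\,dt$, so that

$$J(t)\ge\int_0^t(t-s)\Delta''(s)^2\,ds .$$

Multiply this by $\phi''$, where $\phi(t)=(1+t/L)^{-1/8}$ and $L>0$, and integrate over $(0,\infty)$. On the left, write $J=2\Delta'^2-\frac12(\Delta^2)''$ and integrate the last term by parts twice. The boundary terms vanish because $\Delta(0)=0$ and $\Delta'(t)=O(t^{11/20})$. Since $\phi''''\ge0$, we obtain

$$\int\phi\,\Delta''^2\le2Q,\qquad\text{where }Q=\int\phi''\Delta'^2<\infty .$$

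Now $\phi'^2=\phi\phi''/9$. Another integration by parts and the Cauchy–Schwarz inequality give

$$Q=\frac{\Delta'(0)^2}{8L}-2\int\phi'\Delta'\Delta''\le\frac{\Delta'(0)^2}{8L}+\frac23\sqrt Q\,\sqrt{2Q}.$$

As $2\sqrt2/3<1$, it follows that $\int\phi\,\Delta''^2\le C\Delta'(0)^2/L$. Letting $L\to\infty$ shows that $\Delta''=0$. So $H_1$ and $H_2$ have the same knots. The affine function $\Delta$ vanishes at these knots, and hence $\Delta=0$.

**Existence and convergence.** Take $F_*=F_0$, and note that $h_n(F_0)\asymp a_n$. Put $s_n=\lambda^{-1}\sqrt{g_0(0)/(na_n)}$ and define

$$f_n(t)=\frac{v(a_nt)}{s_n},\qquad W_n(t)=\frac{X_n(a_nt)}{\lambda^2a_ns_n},\qquad U_n(t)=\frac{U(a_nt)}{\lambda^2a_ns_n},\qquad \tilde\mu_n=\frac{\mu_n}{\lambda^2a_ns_n}.$$

The pair in the theorem is $(-f_n'(0),\tilde\mu_n)$. By the choice of $a_n$, locally uniformly,

$$\frac{(v-u)(a_nt)}{s_n}\to f_\gamma(t):=(\gamma+2)(\gamma+3)\,t^{\gamma+1}.$$

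As in the proof of Proposition 3.2, $W_n\to_dW$ locally uniformly.

Proposition 3.1 and Theorem 4.1 show that $f_n$ and its Lipschitz constant are $O_p(1)$ on each bounded interval. By (6.2)–(6.4), $f_n(0)\to_p0$. Summing (6.3) over dyadic scales and using (6.4), we also see that

$$Z_n=\sup_{1\le t\le t_0/a_n}t^{-11/20}|U_n(t)|=O_p(1).$$

Regard $\tilde\mu_n$ as an element of the compact space $[0,\infty]$. Every subsequence then has a further subsequence along which $(W_n,f_n,\tilde\mu_n,Z_n,\hat\lambda_n)$ converges in distribution to some $(W,f,\mu,Z,\lambda)$. By Skorokhod's theorem we may assume that the convergence is almost sure.

The limit $f$ is continuous and convex, and $f(0)=0$. The weights $\rho_n(a_nt)$ and $\hat g_n(a_nt)^{-2}$ converge locally uniformly to constants. In particular $U_n(t)\to\int_0^t(f-f_\gamma)$, and

$$\Big|\int_0^t(f-f_\gamma)\Big|\le Zt^{11/20},\qquad t\ge1.\tag{6.7}$$

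So $f$ is not affine. Every point in the support of $df'$ is a limit of knots $\tau_n$ of $f_n$. At these knots $\tilde\mu_n=W_n(\tau_n)-U_n(\tau_n)$, and therefore $\mu<\infty$. Define

$$H(t)=\mu t+\int_0^t(t-s)f(s)\,ds .$$

Then (i) holds. Passing to the limit in Lemma 2.1 gives (ii) and (iii), and (6.7) gives (iv). This proves existence.

By pathwise uniqueness, $H$ is determined by $W$. All subsequential limits of $(f_n,\tilde\mu_n)$ therefore have the law of $(H'',H'(0))$. Finally, Proposition 3.2 shows that

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}P\big(f_n'(0)=\{f_n(\delta)-f_n(0)\}/\delta\big)=1.$$

Since $H''(\delta)/\delta\to-\zeta$ as $\delta\downarrow0$, the joint convergence follows. □

### 6.5 Proof of Theorem 4.4

We use the following estimates of Sinai (1992); see also Isozaki and Watanabe (1994, (1.3) and (1.4)). As $T\to\infty$ and $\sigma\downarrow0$,

$$P\big(I(t)<1+t\ \ \forall t\le T\big)\asymp T^{-1/4},\qquad P\big(I(t)<1+t+\sigma t^2\ \ \forall t\ge0\big)\asymp\sigma^{1/2}.\tag{6.8}$$

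By scaling, the second estimate shows that $I$ stays below $r^{3/2}+r^{1/2}t+kt^2$ on $[0,\infty)$ with probability at most $Cr^{1/4}k^{1/2}$, for all $r,k>0$. If $k\ge s^{-1/2}$, then $I$ stays below $kt^2$ on $[s,\infty)$ with probability at least $c$. Since $I$ has nonnegative covariances, Slepian's inequality gives

$$P\big(I(t)<r^{3/2}+r^{1/2}t+kt^2\ \ \forall t\le s\big)\le Cr^{1/4}k^{1/2},\qquad k\ge s^{-1/2}.\tag{6.9}$$

For a path $X$, write $\|X\|=\sup_{s>0}|X(s)|\min(1,1/s)$. For $j\in\mathbb Z$, let

$$O_j=2^{-j/2}\sup_{2^j\le t\le2^{j+1}}|W(t)-W(2^j)|,\qquad O^*=\sup_j2^{-|j|/4}O_j .$$

The $O_j$ are identically distributed with Gaussian tails, and $O_j$ is independent of the path up to time $2^j$. Also $\|W\|\le\sum_j2^{-|j|/2}O_j\le CO^*$.

Apply Lemma 3.1 with $\hat f=H''$, $f=f_\gamma$, $X=W$, $\mu=H'(0)$, $w=\rho=1$, and $T\ge2$ a knot. With (F2), this gives

$$|H''|+|H''-f_\gamma|\le M:=C_2(1+O^*)\quad\text{on }[0,1],\tag{6.10}$$

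where we may take $C_2\ge1$. By convexity, $-\zeta\le H''(1)\le M$. Since $O^*$ has a Gaussian tail, the bound on $P(\zeta<-x)$ follows.

**Upper bound on $P(\zeta>x)$.** For $m\ge1$, put $\delta=m/x$ and $\omega=\sup_{[0,\delta]}|W|$. For $0<s\le1$, define

$$\mathcal B_m(s)=\{I(t)\le(\omega+m\delta)t+mt^2\ \ \forall t\in(\delta,s]\}.$$

This event depends only on the path up to time $s$. We claim that

$$\{\zeta>x,\ M\le m\}\subset\mathcal B_m(1),\qquad P(\mathcal B_m(s))\le Cm\,(\delta/s)^{1/4}.\tag{6.11}$$

The inclusion is trivial if $\delta\ge1$. Otherwise let $\tau$ be the first knot. By (6.10), $\zeta\min(\tau,1)\le m$, and so $\tau<\delta$. Then

$$H'(0)=W(\tau)-\int_0^\tau(H''-f_\gamma)\le\omega+m\delta.$$

Condition (ii) and (6.10) give $I(t)\le H'(0)t+mt^2/2$ on $[0,1]$, which proves the inclusion.

The probability bound is trivial if $s\le2\delta$. Otherwise condition on the path up to time $\delta$. The process $\tilde I(t)=I(\delta+t)-I(\delta)-tW(\delta)$ is an independent copy of $I$. On $\mathcal B_m(s)$,

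$$\tilde I(t)\le(2\omega+3m\delta)(\delta+t)+mt^2,\qquad t\le s/2 .$$

Apply (6.9) on $[0,s/2]$, with $r=\delta+(2\omega+3m\delta)^2$ and $k=m(2/s)^{1/2}$. Since $Er\le Cm^2\delta$, the bound in (6.11) follows.

Now let $k\ge1$ be an integer and $m_k=C_2(k+2)$. On the event $\{k<O^*\le k+1\}$, we have $M\le m_k$ and $O_j>k2^{|j|/4}$ for some $j$. Moreover, $\mathcal B_{m_k}(1)\subset\mathcal B_{m_k}(\min(2^j,1))$, and the latter event is independent of $O_j$. Adding the contribution of $\{O^*\le1\}$, we get from (6.11)

$$P(\zeta>x)\le Cx^{-1/4}\Big\{1+\sum_{k\ge1}\sum_{j\in\mathbb Z}k^{5/4}\,2^{|j|/4}\,P\big(O_0>k2^{|j|/4}\big)\Big\}\le Cx^{-1/4}.$$

**Lower bound on $P(\zeta>x)$.** Let $\delta=1/x$ and $\Gamma(s)=\{I\le0\text{ on }(\delta,s]\}$. We first show that, for every sufficiently small power of two $s_0$, the set of paths

$$\mathcal E=\{\|W\|\le1/2\}\cap\Gamma(s_0)$$

has Wiener measure at least $c\,\delta^{1/4}$ for all $\delta\le s_0/2$.

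By (6.11) with $m=1$, we have $P(\Gamma(s))\le C(\delta/s)^{1/4}$ for $s\le1$. The event $\{I(\delta)\le-\delta^{3/2},\ W(\delta)\le-\delta^{1/2}\}$ has a fixed positive probability. So the Markov property and the first estimate in (6.8) give $P(\Gamma(s_0))\ge c(\delta/s_0)^{1/4}$. Consequently

$$E\Big[\sup_{[0,s_0]}|W|;\ \Gamma(s_0)\Big]\le\sum_{2^j<s_0}2^{j/2}\,EO_0\;P(\Gamma(2^j))\le C(\delta s_0)^{1/4}\le C\sqrt{s_0}\;P(\Gamma(s_0)).$$

For small $s_0$, the conditional probability of $\{\sup_{[0,s_0]}|W|\le1/4\}$ given $\Gamma(s_0)$ is therefore at least $1/2$. Independently, $\|W(s_0+\cdot)-W(s_0)\|\le1/4$ with a fixed positive probability. This proves the claim about $\mathcal E$.

Next we shift the path. For $R>0$, let $\bar f$ follow the tangent from $(0,-R)$ to the graph of $f_\gamma$ up to the point of tangency, and equal $f_\gamma$ afterwards. This function is convex, and it is affine on $[0,2]$ when $R$ is large. Put

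$$X(t)=W(t)+\int_0^t(f_\gamma-\bar f),\qquad u=H''-\bar f .$$

Then $H'-Y'=H'(0)+\int_0^\cdot u-X$, and $u(0)=R>0$. Apply Lemma 3.1 with $f=\bar f$. Its bound involves only $u(0)_-=0$, so it does not depend on $R$. By the lemma and (F2), there are absolute constants $C_3$ and $L$ such that $\|X\|\le1$ implies

$$\Big|\int_0^tu\Big|\le C_3\quad(t\le2),\qquad u\ge-L\quad\text{on }[0,1].\tag{6.12}$$

Fix $s_0$ as above, with $Ls_0\le1/2$, and let $W^*(t)=X(t)+L\min(t,s_0)$. Suppose that $W^*\in\mathcal E$. Then $\|X\|\le1$, and for $t\in(\delta,s_0]$

$$H(t)-Y(t)=H'(0)t+\int_0^t(t-s)\{u(s)+L\}\,ds-\int_0^tW^*>0 .$$

So there is no knot in $(\delta,s_0]$, and $u$ is affine on $[\delta,s_0]$. By (6.12), $|u(\delta)|\le C_4/s_0$ for an absolute constant $C_4$.

Fix a large $R\ge C_4/s_0+2$. For small $\delta$ we then have $H''(\delta)=\bar f(\delta)+u(\delta)<-1$. By convexity, $\zeta>1/\delta=x$.

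It remains to bound $P(W^*\in\mathcal E)$ from below. We have $W^*=W+\int_0^\cdot\phi$, where $\phi$ has compact support and bounded variation and does not depend on $\delta$. Integration by parts shows that $\int\phi\,dW$ is bounded on $\{\|W\|\le1/2\}$. By the Cameron–Martin formula,

$$P(\zeta>x)\ge P(W^*\in\mathcal E)=E\Big[e^{\int\phi\,dW-\frac12\int\phi^2};\ W\in\mathcal E\Big]\ge c\,x^{-1/4}.\qquad\square$$
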